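# On Lift-and-Project Relaxations of the Minimum Hitting Set of Bundles Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM HITTING SET OF BUNDLES problem (MHSB) there are $m$ sets of bundles, a bundle being a set of weighted elements. One bundle must be chosen from each set so that the union has minimum cost. Let $N$ bound the number of bundles per set, and let $M$ bound the number of sets in which an element appears. Angel, Bampis and Gourvès proved that the natural LP has integrality gap $N(1-(1-1/N)^M)$, which tends to $M$ as $N$ grows. They proposed stronger formulations and semidefinite programming as ways to do better.

We determine how much the standard hierarchies can gain when $N$ is unrestricted. If $m\ge (M-1)^2$, then for every $r<m$ the worst-case gap after $r$ rounds of Sherali–Adams is exactly
$$1+(\ell-1)\binom{m-r}{\ell}\Big/\binom m\ell ,\qquad \ell=\min\{M,\lceil m/(r+1)\rceil\}.$$
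Guessing $r$ bundles and finishing greedily already achieves this ratio. For smaller $m$ the formula is a lower bound, tight within a factor 3. Level $t$ of the Lasserre hierarchy has gap at least the value of the formula at $r=3t+2$. No complexity assumption is used.

## 1 Introduction

An instance of MHSB has a finite set $\mathcal E$ of elements with costs $c_e\ge 0$, and nonempty sets $S_1,\dots,S_m$ whose members, the *bundles*, are subsets of $\mathcal E$. We look for a subset $\mathcal E'\subseteq\mathcal E$ that contains a bundle of every $S_j$ and minimizes $C(\mathcal E')=\sum_{e\in\mathcal E'}c_e$. The minimum is denoted by $OPT$. An element *appears* in $S_j$ if some bundle of $S_j$ contains it. The *frequency* of an instance is the largest number of sets in which one element appears. Throughout, $M\le m$ bounds the frequency, $N$ bounds $|S_j|$, and $[m]=\{1,\dots,m\}$.

### 1.1 Applications and earlier work

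Angel, Bampis and Gourvès [1] introduced MHSB as a common generalization of HITTING SET, MIN $k$-SAT and multiple-query optimization. In the last problem the sets are database queries and the bundles are execution plans. A query can have a great many plans, so guarantees that do not depend on $N$ are of particular interest. Bundles with an interval structure were studied by Gottschau and Leichter [7].

The main result of [1] is an LP rounding algorithm with ratio $N(1-(1-1/N)^M)$, together with a matching integrality gap. For large $N$ this is hardly better than the ratio $M$ of their GREEDY 1, which takes a cheapest bundle from each set. Their paper ends by suggesting improved formulations and semidefinite programming. The hierarchies of Sherali and Adams [16] and of Lasserre [11] are the systematic ways to follow these suggestions.

Several lower bounds for these hierarchies are known for related problems. Charikar *et al.* [4] showed that the gap $2-\epsilon$ of VERTEX COVER survives polynomially many Sherali–Adams rounds. Ghosh and Tulsiani [6] showed that the basic LP gap of any maximum constraint satisfaction problem (CSP) survives a growing number of rounds. Grigoriev [8], Schoenebeck [15] and Tulsiani [17] obtained Lasserre gaps at a linear level from random linear equations. Bhaskara *et al.* [3] applied this method with codes over large fields, and Kothari *et al.* [10] found the trade-off between density and level for random CSPs. These results are asymptotic, and they do not give the worst-case gap at a prescribed level. Mathieu and Sinclair [13] carried out a precise level-by-level analysis for the matching polytope.

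Dinur and Manurangsi [5] and Manurangsi [12] proved hardness results for CSPs with few variables and large domains, which is the regime we consider. Their results assume the Exponential Time Hypothesis or its gap version, of which a refutation has been announced [14]. Our bounds concern the two hierarchies only, but they are unconditional.

### 1.2 Contribution

For $0\le r<m$ and $1\le\ell\le m$, put
$$\gamma_\ell(r)=1+(\ell-1)\frac{\binom{m-r}{\ell}}{\binom m\ell},\qquad \Gamma(r)=\max_{1\le\ell\le M}\gamma_\ell(r),$$
and put $\Gamma(r)=1$ for $r\ge m$. Consider all instances with $m$ sets and frequency at most $M$, with no bound on $N$.

We show that $r$ rounds of Sherali–Adams have gap at least $\Gamma(r)$, with equality for all $r$ when $m\ge(M-1)^2$. Level $t$ of Lasserre has gap at least $\Gamma(3t+2)$. The upper bound comes from an algorithm that solves no LP: it guesses $r$ bundles and then runs GREEDY 1. Thus, for $m\ge(M-1)^2$, a round of Sherali–Adams is worth exactly one guess in the worst case, and a level of Lasserre is worth at most about three.

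For fixed $M$ and $r=o(m)$, the formula gives
$$\Gamma(r)=M-(1+o(1))\,M(M-1)\,\frac rm .$$
The ratio of [1] is $M-(1+o(1))M(M-1)/(2N)$ as $N\to\infty$. To first order, $r$ rounds therefore help as much as a promise that $N\le m/(2r)$.

The exact lower bound uses very large $N$. We also give instances whose $N$ depends only on $\ell$ and $\epsilon$ and whose gap is at least $\gamma_\ell(r)-\binom\ell2(r/m)^2-\epsilon$.

### 1.3 Organization of the paper

Section 2 defines the relaxations, and Section 3 gives the algorithm. Section 4 contains the matching construction. Section 5 treats instances with few bundles per set, and Section 6 lists what remains open. Two routine proofs are in the appendix.

## 2 Relaxations

The LP of [1] has a variable $x_e$ for each element and a variable $x_{j,b}$ for each $b\in S_j$. With $y_{j,e}=\sum_{b\in S_j:\,e\in b}x_{j,b}$, it reads
$$\text{minimize}\quad \sum_e c_ex_e \tag{1}$$
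$$\sum_{b\in S_j}x_{j,b}=1\qquad j\in[m] \tag{2}$$
$$y_{j,e}\le x_e\qquad \text{if } e \text{ appears in } S_j \tag{3}$$
$$0\le x\le 1\qquad\text{for every variable } x. \tag{4}$$
In [1], constraint (2) is an inequality that can be taken tight at an optimum. Writing it as an equality only strengthens the hierarchies, so our lower bounds cover both forms.

Write each constraint as $g\ge0$, an equality counting as two constraints. A *literal* is $x$ or $1-x$ for a variable $x$. Polynomials are reduced using $x^2=x$.

* A solution of **$r$ rounds of Sherali–Adams** is a linear functional $L$ on polynomials of degree at most $r+1$. It must satisfy $L(1)=1$, and $L(gP)\ge0$ for every constraint $g$ and every product $P$ of at most $r$ literals.
* A solution of **level $t$ of Lasserre** is a linear functional $L$ on polynomials of degree at most $2t+2$. It must satisfy $L(1)=1$, $L(P^2)\ge0$ when $\deg P\le t+1$, and $L(gP^2)\ge0$ for every constraint $g$ when $\deg P\le t$.

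The minima of $L(\sum_e c_ex_e)$ are denoted by $SA_r$ and $LAS_t$. Thus $SA_0$ is the value of the LP. A product of literals equals its own square, so $SA_t\le LAS_t\le OPT$. The *gap* of a relaxation on a class of instances is the supremum of $OPT$ divided by the value of the relaxation, over the instances with $OPT>0$.

The following is proved in the appendix.

**Proposition 1.** *Let $r<m$ and $\ell=\min\{M,\lceil m/(r+1)\rceil\}$. Then $\Gamma(r)=\gamma_\ell(r)\ge \ell/3$.*

## 3 Approximation algorithm

A *choice* on $T\subseteq[m]$ is a tuple $\sigma=(\sigma_j)_{j\in T}$ with $\sigma_j\in S_j$. Let $b(\sigma)$ be the union of its bundles.

The algorithm GREEDY($r$) tries every $R\subseteq[m]$ of size $r$ and every choice $\sigma$ on $R$. For each $j\notin R$ it adds a bundle $b\in S_j$ minimizing $C(b\setminus b(\sigma))$. It returns the best of these at most $\binom mrN^r$ solutions.

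We first state a standard lemma, whose proof follows that of the theorem.

**Lemma 1.** *Let $L$ be a solution of $r$ rounds of Sherali–Adams. For $|T|\le r+1$ there are distributions $\lambda_T$ on the choices on $T$ such that $\lambda_T$ is a marginal of $\lambda_{T'}$ whenever $T\subseteq T'$, and*
$$h_e(T):=\Pr_{\sigma\sim\lambda_T}[e\in b(\sigma)]\le L(x_e)\qquad\text{for every element } e.$$

**Theorem 1.** *Let $0\le r<m$. The solution of GREEDY($r$) costs at most $\min\{M,m/(r+1)\}\cdot SA_r$. It costs at most $\Gamma(r)\cdot SA_r$ provided that*
$$M\le r+1\qquad\text{or}\qquad (M-1)(r+1)\le m. \tag{5}$$

*Proof.* Apply Lemma 1 to an optimal $L$. For all $R$ and $\sigma$, the returned cost is at most
$$C(b(\sigma))+\sum_{j\notin R}\min_{b\in S_j}C(b\setminus b(\sigma)).$$
Draw $R$ uniformly and $\sigma$ from $\lambda_R$. Bound the $j$th minimum by the average under $\lambda_{R\cup\{j\}}$ conditioned on $\sigma$. The cost is then at most $\sum_ec_eB_e$, where
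$$B_e=\mathbf E_R\Big[h_e(R)+\sum_{j\notin R}\big(h_e(R\cup\{j\})-h_e(R)\big)\Big]. \tag{6}$$
Fix $e$. Let $J$ be the set of indices $j$ such that $e$ appears in $S_j$, and let $a=|J|\le M$. Then $h_e(T)=h_e(T\cap J)$.

By the union bound, $B_e\le\sum_{j\in J}h_e(\{j\})\le M\,L(x_e)$.

Next, generate $R$ by drawing a uniform set $T$ of size $r+1$ and deleting a uniform $j\in T$. Draw $\sigma$ from $\lambda_T$, and call $i\in T$ a *user* if $e\in\sigma_i$. Then
$$B_e=\Pr[R\text{ contains a user}]+(m-r)\Pr[j\text{ is the only user}].$$
Given $T$ and $\sigma$, the right side is $0$ if there is no user, $m/(r+1)$ if there is one, and $1$ if there are more. Hence $B_e\le\frac m{r+1}L(x_e)$, which proves the first claim.

For the second claim, observe that if $h_e(T)$ is replaced in (6) by the indicator of $T\cap K\neq\emptyset$, where $|K|=\ell\ge1$, then (6) becomes
$$\Pr[R\cap K\ne\emptyset]+\ell\,\Pr[R\cap K=\emptyset]=\gamma_\ell(r). \tag{7}$$

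*Case 1: $a\le r+1$.* Draw a choice from $\lambda_J$ and let $K$ be its set of users. Then $h_e(T)=\Pr[T\cap K\neq\emptyset]$. By (7), $B_e\le\Gamma(r)\Pr[K\ne\emptyset]\le\Gamma(r)L(x_e)$.

*Case 2: $a>r+1$.* By (5) we have $(a-1)(r+1)\le m$, that is, $m-a-r+1\ge(a-2)r$. Let $\pi_u=\binom{m-a}{r-u}/\binom mr$ be the probability that $R\cap J$ equals a given $u$-subset of $J$. Expand (6) in the values $h_e(T)$ with $T\subseteq J$. For $|T|=u\ge1$, the coefficient of $h_e(T)$ is
$$u\,\pi_{u-1}-(a-u-1)\,\pi_u .$$
This is nonnegative if $\pi_u=0$. If $\pi_u>0$, then $r\ge u$ and
$$\frac{\pi_{u-1}}{\pi_u}=\frac{m-a-r+u}{r-u+1}\ge a-2,$$
so it is nonnegative again. We may therefore replace $h_e(T)$ by its upper bound $L(x_e)$ for every nonempty $T\subseteq J$. Applying (7) with $K=J$ gives $B_e\le\gamma_a(r)L(x_e)\le\Gamma(r)L(x_e)$. □

## 4 Integrality gap

### 4.1 Instances from linear systems

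Let $\mathbb F$ be the field with $p$ elements, where $p$ is prime. Let $\mathcal Q$ be a finite set of *positions*, each *owned* by $\ell$ indices of $[m]$. Write $\mathcal Q_j$ for the positions owned by $j$. For each $j$, fix a linear subspace $W_j\subseteq\mathbb F^{\mathcal Q_j}$ and a coset $A_j=\theta_j+W_j$.

These data define an instance of frequency at most $\ell$. Its elements are the pairs $(q,c)\in\mathcal Q\times\mathbb F$, each of cost 1. The bundles of $S_j$ are the graphs $\{(q,f(q)):q\in\mathcal Q_j\}$ of the functions $f\in A_j$. At each position, a solution pays for the number of different values chosen by the owners. We will arrange that the relaxations pay only once per position.

A function $f\in\mathbb F^{\mathcal Q}$ *satisfies* $j$ if its restriction to $\mathcal Q_j$ lies in $A_j$. For $U\subseteq[m]$, let $\mu_U$ be the uniform distribution on the functions that satisfy every $j\in U$, when such functions exist.

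An *item* is an index or a position. For a set $T$ of items, let $\mathcal Q(T)$ consist of the positions that belong to $T$ or have an owner in $T$. Consider distributions $\nu_T$ on $\mathbb F^{\mathcal Q}$, where $T$ ranges over a collection of item sets closed under taking subsets. We call this family *consistent* if:

* each $\nu_T$ is uniform on an affine subspace whose members satisfy all indices in $T$;
* $\nu_T$ and $\nu_{T'}$ have the same marginal on $\mathcal Q(T)$ whenever $T\subseteq T'$.

A *slot* is a pair $(j,q)$ with $q\in\mathcal Q_j$. We regard $\theta=(\theta_j)_j$ as a vector indexed by the slots, and $W=\bigoplus_jW_j$ as a space of such vectors. A *pattern* $\Pi$ is a partition of the slots in which all slots of a class have the same position. Let $Z_\Pi$ be the space of vectors that are constant on each class. Its dimension is the number of classes. If there are $n$ slots, there are at most $\ell^{n}$ patterns.

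We need three tools, which are proved in Subsection 4.3.

**Proposition 2.** *Suppose that $\mu_U$ exists, that $\mathcal Q(U)\subseteq Y\subseteq\mathcal Q$, and that restriction maps $W_j$ onto $\mathbb F^{Y\cap\mathcal Q_j}$. Then $\mu_{U\cup\{j\}}$ exists and has the same marginal on $Y$ as $\mu_U$.*

**Proposition 3.** *There is a pattern $\Pi$ with exactly $OPT$ classes such that $\theta\in Z_\Pi+W$.*

**Lemma 2.** *(a) If there is a consistent family on the item sets that have at most $r+2$ items and at most $r+1$ indices, then $SA_r\le|\mathcal Q|$.*

*(b) If there is a consistent family on the item sets of size at most $3t+3$, then $LAS_t\le|\mathcal Q|$.*

### 4.2 The construction

Proposition 2 requires the spaces $W_j$ to be large, while Proposition 3 is useful only if $Z_\Pi+W$ is small. To lose nothing between the two, we make $Z_\Pi\cap W$ large for all patterns at once. The next lemma provides the spaces. Its proof, also in Subsection 4.3, uses exterior products with a subspace in general position. This device is familiar from Kalai's work on hyperconnectivity and weak saturation [9].

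**Lemma 3.** *Let $2\le\ell\le m$, $0\le r<m$, $p>m$ and $D=\binom{m-1}{\ell-1}$. There is a space $V$ of $\mathbb F$-valued functions on the $\ell$-subsets of $[m]$, and for each $j$ a space $V_j$ of functions on the $\ell$-subsets containing $j$, with the following properties.*

1. *For every $r$-set $R\subseteq[m]\setminus\{j\}$, any values prescribed on the $\ell$-sets that contain $j$ and meet $R$ are taken by some member of $V_j$.*
2. *The restriction of any member of $V$ to the $\ell$-sets containing $j$ lies in $V_j$.*
3. $\displaystyle \dim V+\sum_{j=1}^m(D-\dim V_j)=\binom m\ell\gamma_\ell(r)$.

We can now prove the main result.

**Theorem 2.** *Let $2\le\ell\le m$, $0\le r<m$ and $0<\epsilon<1$. There is an instance with $m$ sets, unit costs and frequency at most $\ell$ such that*
$$OPT\ge(\gamma_\ell(r)-\epsilon)\,SA_r .$$
*The same inequality holds with $LAS_t$ in place of $SA_r$ whenever $3t+2\le r$.*

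*Proof.* Take an integer $s\ge\ell/\epsilon$. The positions are the pairs $(I,a)$, where $I$ is an $\ell$-subset of $[m]$ and $a\in[s]$. The owners of $(I,a)$ are the members of $I$. Thus $|\mathcal Q|=s\binom m\ell$, and there are $n=smD$ slots. Take a prime $p>\max\{m,\ell^n\}$ and the spaces of Lemma 3.

Let $W_j$ consist of the functions
$$(I,a)\mapsto v_a(I)+z(I),$$
where $v_1,\dots,v_s\in V_j$ and $z$ is any function on the $\ell$-sets containing $j$. Then $\dim W_j\le s\dim V_j+D$. There are fewer than $p$ patterns, and a proper subspace contains at most a $1/p$ fraction of $\mathbb F^n$. We can therefore choose $\theta$ outside every space $Z_\Pi+W$ that is a proper subspace of $\mathbb F^n$.

*The integral optimum.* Let $\Pi$ be the pattern given by Proposition 3. By the choice of $\theta$, we have $Z_\Pi+W=\mathbb F^n$. Given $v_1,\dots,v_s\in V$, assign the value $v_a(I)$ to every slot at position $(I,a)$. The resulting vector lies in $Z_\Pi$, and it lies in $W$ by property 2. Hence $\dim(Z_\Pi\cap W)\ge s\dim V$, and
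$$smD\le OPT+\sum_j(s\dim V_j+D)-s\dim V .$$
Property 3 and the identity $mD=\ell\binom m\ell$ give
$$OPT\ge s\binom m\ell\gamma_\ell(r)-mD=\Big(\gamma_\ell(r)-\frac\ell s\Big)|\mathcal Q|\ge(\gamma_\ell(r)-\epsilon)|\mathcal Q| .$$

*The relaxations.* Call an item set *admissible* if it has at most $r+2$ items and at most $r+1$ indices. For admissible $T$, put $\nu_T=\mu_{T\cap[m]}$. We show that these distributions exist and are consistent by adding one item at a time.

Adding a position does not change the distribution. Suppose that we add an index $j\notin T$ and that $T\cup\{j\}$ is admissible. By Proposition 2, it suffices to show that $W_j$ realizes arbitrary values on $\mathcal Q(T)\cap\mathcal Q_j$.

The set $T$ has at most $r+1$ items and at most $r$ indices. If it contains a position, set one position $(I_0,a_0)$ aside. Replace each other position of $T$ by one of its owners different from $j$. This leaves at most $r$ indices, which we extend to an $r$-set $R\not\ni j$. Every position of $\mathcal Q(T)\cap\mathcal Q_j$, except possibly $(I_0,a_0)$, has the form $(I,a)$ with $I\cap R\ne\emptyset$.

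By property 1, suitable $v_1,\dots,v_s$ realize any values on the positions of this form. If $I_0$ contains $j$ and misses $R$, a function $z$ supported on $I_0$ then sets the value at $(I_0,a_0)$ without disturbing them.

The family is therefore consistent, and Lemma 2(a) gives $SA_r\le|\mathcal Q|$. If $3t+3\le r+1$, every set of at most $3t+3$ items is admissible, so Lemma 2(b) gives $LAS_t\le|\mathcal Q|$. □

**Corollary 1.** *Consider the instances with $m$ sets and frequency at most $M$, with $N$ unrestricted. Let $0\le r,t<m$.*

1. *The gap of $SA_r$ is exactly $\Gamma(r)$ under condition (5). This covers every $r$ when $m\ge(M-1)^2$.*
2. *In all cases, the gap of $SA_r$ lies between $\Gamma(r)$ and $\min\{M,m/(r+1)\}\le3\Gamma(r)$.*
3. *The gap of $LAS_t$ lies between $\Gamma(3t+2)$ and the gap of $SA_t$. In particular, it is $\Theta(\min\{M,m/(t+1)\})$, with absolute constants.*

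*Proof.* Combine Theorems 1 and 2 with Proposition 1. For the last sentence of item 1, note that $M>r+1$ implies $(M-1)(r+1)\le(M-1)^2$. □

### 4.3 Proofs of the auxiliary statements

#### Proof of Proposition 2

Under $\mu_U$, the values outside $Y$ are uniform and independent of the values on $Y$. By surjectivity, every assignment to $Y\cap\mathcal Q_j$ has the same positive number of extensions in $A_j$. So the probability of satisfying $j$, given the values on $Y$, is a positive constant. Conditioning $\mu_U$ on this event gives $\mu_{U\cup\{j\}}$ and preserves the marginal on $Y$. □

#### Proof of Proposition 3

Let the functions $f_j\in A_j$ describe an optimal solution. Put two slots $(i,q)$ and $(j,q)$ in the same class when $f_i(q)=f_j(q)$. The classes of this pattern $\Pi$ correspond to the elements of the solution. The vector $(f_j)_j$ lies in both $Z_\Pi$ and $\theta+W$. □

#### Proof of Lemma 2

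View each variable as a 0/1 function of $f\in\mathbb F^{\mathcal Q}$. The variable $x_{(q,c)}$ indicates that $f(q)=c$, and its item is $q$. The variable $x_{j,b}$ indicates that $b$ is the graph of $f$ on $\mathcal Q_j$, and its item is $j$.

For a monomial with item set $T$, let $L$ be its expectation under $\nu_T$, and extend $L$ linearly. By consistency, $L(P)=\mathbf E_{\nu_T}[P]$ whenever $\nu_T$ is defined and $T$ contains all items of $P$. Since $\sum_cx_{(q,c)}=1$ for each $q$, the objective value is $|\mathcal Q|$. Constraints (2) and (3) for an index $j$ hold with equality on every $f$ that satisfies $j$.

(a) A constraint $g$ involves at most one index and one position. If $P$ is a product of at most $r$ literals, then $\nu_T$ is defined for the set $T$ of all items of $g$ and $P$. On its support $gP\ge0$, so $L(gP)\ge0$.

(b) We use the argument of Grigoriev [8] and Schoenebeck [15]. Let $\deg P\le t+1$. Group its monomials by item set, so that $P=\sum_TP_T$ with $|T|\le t+1$. Expand each $P_T$ in the characters $\chi_w(f)=\exp(2\pi\mathrm i\langle w,f\rangle/p)$, where $w$ is supported on $\mathcal Q(T)$. Then $L(P^2)$ is a Hermitian form in the coefficients, with matrix
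$$\Phi\big((T,w),(T',w')\big)=\mathbf E_{\nu_{T\cup T'}}[\chi_{w-w'}].$$
On an affine subspace, a character either is constant or has mean zero. So each entry of $\Phi$ is zero or has modulus one, and the diagonal entries are 1.

Take any three row indices $\alpha,\alpha',\alpha''$. Their item sets have a union of size at most $3t+3$, so the entries between them can be computed under a single distribution. Consequently, if $\Phi(\alpha,\alpha')$ and $\Phi(\alpha',\alpha'')$ are nonzero, their product equals $\Phi(\alpha,\alpha'')$. It follows that $\Phi$ is block diagonal, with blocks of the form $zz^*$. Hence $L(P^2)\ge0$.

Now let $\deg P\le t$. For a constraint $g$ of type (4), we have $gP^2=(gP)^2$, which was just treated. For type (2) or (3), the product of $g$ with any monomial of $P^2$ involves at most $2t+2$ items and vanishes on the support of the corresponding distribution. So $L(gP^2)=0$. □

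#### Proof of Lemma 3

Let $u_1,\dots,u_m$ be the standard basis of $\mathbb F^m$. Using the basis vectors $u_{i_1}\wedge\dots\wedge u_{i_\ell}$ with $i_1<\dots<i_\ell$, we identify $\Lambda^\ell\mathbb F^m$ with the functions on $\ell$-sets. A wedge product of subspaces means the span of the wedge products of their members.

Let $G\subseteq\mathbb F^m$ consist of the vectors $(P(1),\dots,P(m))$, where $P$ is a univariate polynomial of degree at most $r$. It has dimension $r+1$, and none of its nonzero vectors has $r+1$ zero coordinates. Let $H_j$ be the span of the $u_i$ with $i\ne j$. The space $G_j=G\cap H_j$ has dimension $r$. The functions on $\ell$-sets containing $j$ form the space $u_j\wedge\Lambda^{\ell-1}H_j$. Define
$$V=G\wedge G\wedge\Lambda^{\ell-2}\mathbb F^m,\qquad V_j=u_j\wedge G_j\wedge\Lambda^{\ell-2}H_j .$$

*Property 1.* Let $H'$ be the span of the $u_i$ with $i\notin R\cup\{j\}$. Then $G_j\cap H'=0$, and comparing dimensions gives $H_j=G_j\oplus H'$. Therefore
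$$u_j\wedge\Lambda^{\ell-1}H_j=V_j\oplus\big(u_j\wedge\Lambda^{\ell-1}H'\big).$$
The second summand is exactly the kernel of restriction to the sets that meet $R$. This proves property 1, and it also shows that
$$D-\dim V_j=\binom{m-r-1}{\ell-1}. \tag{8}$$

*Property 2.* Since $G_j$ has codimension one in $G$, every member of $V$ is a sum of terms $v\wedge\omega$ with $v\in G_j$. Write $\omega=u_j\wedge\omega'+\omega''$, where $\omega'\in\Lambda^{\ell-2}H_j$ and $\omega''\in\Lambda^{\ell-1}H_j$. The part of $v\wedge\omega$ on the sets containing $j$ is $v\wedge u_j\wedge\omega'$, which lies in $V_j$.

*Property 3.* Extend a basis of $G$ to a basis of $\mathbb F^m$. The products of $\ell$ distinct basis vectors with at least two factors from $G$ form a basis of $V$. Thus
$$\dim V=\binom m\ell-\binom{m-r-1}{\ell}-(r+1)\binom{m-r-1}{\ell-1}.$$
Adding (8) for all $m$ indices and applying Pascal's rule, we obtain
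$$\binom m\ell-\binom{m-r}\ell+(m-r)\binom{m-r-1}{\ell-1}=\binom m\ell+(\ell-1)\binom{m-r}\ell ,$$
which is $\binom m\ell\gamma_\ell(r)$. □

## 5 About instances with few bundles

In Theorem 2, $N$ grows very quickly with $m$. Most of the gap remains when $N$ is independent of $m$. The construction below follows the usual scheme of random constraints and closures [2, 3, 17], with parameters chosen to preserve the leading constant.

**Theorem 3.** *For every $\ell\ge2$ and $0<\epsilon<1$ there is an $N$ with the following property. For all sufficiently large $m$ divisible by $\ell$ and all $r<m$, some instance with $m$ sets, unit costs, frequency at most $\ell$ and at most $N$ bundles per set satisfies*
$$OPT\ge\big(\ell(1-r/m)^{\ell-1}-\epsilon\big)\,SA_r .$$
*The same inequality holds with $LAS_t$ in place of $SA_r$ whenever $3t\le r$.*

To compare this with Theorem 2, put $\rho=r/m$ and let $X$ be binomial with parameters $\ell$ and $\rho$. Then
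$$\gamma_\ell(r)\le1+(\ell-1)(1-\rho)^\ell=\ell(1-\rho)^{\ell-1}+\Pr[X\ge2].$$
The loss is therefore at most $\min\{1,\binom\ell2\rho^2\}+\epsilon$.

In this section we set
$$\delta=\frac{\epsilon}{3\ell^2},\qquad D=\Big\lceil\frac{64\ell^2}{\delta^4}\Big\rceil,\qquad \beta=\frac{r+3}m+2\delta,\qquad \eta=1-(1-\beta)^{\ell-1}.$$
For large $m$ we have $\beta\le r/m+3\delta$. If $\beta>1$, the factor in Theorem 3 is not positive, so we assume $\beta\le1$.

The positions are the blocks of $D$ partitions of $[m]$ into $\ell$-sets, counted with multiplicity. Each block is owned by its members. Thus $|\mathcal Q_j|=D$ and $|\mathcal Q|=mD/\ell$. A set $U\subseteq[m]$ *crowds* $j$ if more than $(\eta+\delta)D$ positions of $\mathcal Q_j$ have an owner in $U\setminus\{j\}$. The next statement is proved in the appendix.

**Proposition 4.** *If $m$ is large enough in terms of $\ell$ and $\delta$, the partitions can be chosen so that every $U$ with $|U|\le\beta m$ crowds at most $\delta m$ indices.*

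*Proof of Theorem 3.* Let $T\subseteq[m]$ with $|T|\le r+3$. Call a set $B$ *tight for $T$* if $|B|\le\delta m$ and $T\cup B$ crowds every member of $B$. If $B$ and $B'$ are tight, then $|T\cup B\cup B'|\le\beta m$, so Proposition 4 shows that $B\cup B'$ is tight. Hence there is a largest tight set $B(T)$, and it increases with $T$. Put $\overline T=T\cup B(T)$.

Take the least prime $p>\max\{D,\ell^{1/\delta}\}$. Let each $W_j$ be a Reed–Solomon code of length $D$ and dimension $\kappa=\min\{D,\lfloor(\eta+\delta)D\rfloor\}$. It realizes arbitrary values on any $\kappa$ positions. Each set has at most $N=p^D$ bundles. Put $\theta_j=0$ for $j\in B(\emptyset)$, and draw the other $\theta_j$ uniformly and independently.

*The integral optimum.* The vector $\theta$ is uniform in a space of dimension at least $(1-\delta)mD$. If a pattern $\Pi$ has at most $(1-\eta-3\delta)mD$ classes, then $\dim(Z_\Pi+W)\le(1-2\delta)mD$. So $\theta$ lies in $Z_\Pi+W$ with probability at most $p^{-\delta mD}<\ell^{-mD}$. By a union bound over the patterns and Proposition 3, some $\theta$ gives
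$$\frac{OPT}{|\mathcal Q|}\ge\ell\big((1-\beta)^{\ell-1}-3\delta\big)\ge\ell(1-r/m)^{\ell-1}-3\ell^2\delta ,$$
and $3\ell^2\delta=\epsilon$.

*The relaxations.* Suppose that $\overline T\subsetneq U$ and $|U|\le\beta m$. Then some $j\in U\setminus\overline T$ is not crowded by $U$. Otherwise Proposition 4 would make $B(T)\cup(U\setminus\overline T)$ tight for $T$, contradicting the maximality of $B(T)$.

Removing such indices one after another and reversing the order, we can build $U$ from $\overline T$ so that each new index shares at most $\kappa$ positions with the indices already present. By Proposition 2, if $\mu_{\overline T}$ exists, then $\mu_U$ exists and has the same marginal on $\mathcal Q(\overline T)$.

The zero function satisfies every index of $\overline\emptyset=B(\emptyset)$. Hence all the distributions $\nu_T=\mu_{\overline T}$ exist, and they are consistent. Extend the family to all item sets of size at most $r+3$ by replacing each position with a fixed owner. Both parts of Lemma 2 now apply. □

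## 6 Concluding remarks

When $N$ is unrestricted and $m\ge(M-1)^2$, lifting the LP of [1] by Sherali–Adams gives exactly the worst-case ratio of partial enumeration. The Lasserre hierarchy can save at most a factor of about three in the level. These results do not exclude larger gains from semidefinite programming when $N$ is small, as in MIN $k$-SAT.

Three questions remain. Outside condition (5), we know the Sherali–Adams gap only within a factor 3. We do not know where the Lasserre gap lies between the two bounds of Corollary 1. Finally, we do not know whether the second-order loss in Theorem 3 is necessary when $N$ is independent of $m$.

## References

1. E. Angel, E. Bampis and L. Gourvès. On the minimum hitting set of bundles problem. *Theoretical Computer Science*, 410: 4534–4542, 2009.
2. S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8: 269–289, 2012.
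3. A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *Proceedings of SODA 2012*.
4. M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Proceedings of STOC 2009*.
5. I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.
6. M. Ghosh and M. Tulsiani. From weak to strong LP gaps for all CSPs. In *Proceedings of CCC 2017*.
7. M. Gottschau and M. Leichter. Minimum hitting set of interval bundles problem: computational complexity and approximability. *Algorithmica*, 84: 2222–2239, 2022.
8. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259: 613–622, 2001.
9. G. Kalai. Hyperconnectivity of graphs. *Graphs and Combinatorics*, 1: 65–79, 1985.
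10. P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Proceedings of STOC 2017*.
11. J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Proceedings of IPCO 2001*.
12. P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). arXiv:1910.11850, 2019.
13. C. Mathieu and A. Sinclair. Sherali–Adams relaxations of the matching polytope. In *Proceedings of STOC 2009*.
14. OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.
15. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS 2008*.
16. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3: 411–430, 1990.
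17. M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *Proceedings of STOC 2009*.

## Appendix

### Proof of Proposition 1

Put $q_i=\binom{m-r}{i}/\binom mi$. For $1\le i<m$ we have $q_{i+1}=q_i\,\frac{m-r-i}{m-i}$, and so
$$\gamma_{i+1}(r)-\gamma_i(r)=q_i\,\frac{m-i(r+1)}{m-i}.$$
Thus $\gamma_i(r)$ is nondecreasing up to $i=\lceil m/(r+1)\rceil$ and nonincreasing afterwards. This gives $\Gamma(r)=\gamma_\ell(r)$.

The bound $\gamma_\ell(r)\ge\ell/3$ is clear for $\ell\le3$. Let $\ell\ge4$ and $k=\ell-1$. Since $k(r+1)<m$, we have $m-i>kr$ for all $i\le k$. Using $(1-1/k)^{k-1}\ge1/3$, we get
$$q_\ell=\prod_{i=0}^{k}\Big(1-\frac r{m-i}\Big)\ge\Big(1-\frac1k\Big)^{k+1}\ge\frac13\Big(1-\frac2k\Big).$$
Hence $\gamma_\ell(r)=1+kq_\ell\ge1+(k-2)/3=\ell/3$. □

### Proof of Proposition 4

Take $D$ independent uniform permutations of $[m]$ and cut each into consecutive blocks of size $\ell$. Fix sets $U,B\subseteq[m]$ with $|U|\le\beta m$ and $|B|>\delta m$. Let $X$ count the slots $(j,q)$ such that $j\in B$ and the block $q$ meets $U\setminus\{j\}$.

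In each partition, the other members of the block of $j$ form a uniform $(\ell-1)$-subset of $[m]\setminus\{j\}$. For $m$ large in terms of $\ell$ and $\delta$, this subset meets $U$ with probability at most $\eta+\delta/2$. So $\mathbf E[X]\le(\eta+\delta/2)D|B|$. If $U$ crowds every member of $B$, then $X\ge\mathbf E[X]+\delta^2Dm/2$.

Exchanging two entries of one permutation changes $X$ by at most $2\ell$. Revealing the $mD$ entries in order therefore gives a martingale with differences at most $2\ell$ in absolute value. By Azuma's inequality, the deviation above has probability at most
$$\exp\Big(-\frac{\delta^4Dm}{32\ell^2}\Big)\le\exp(-2m)<4^{-m}.$$
There are at most $4^m$ pairs $(U,B)$, so some choice of the partitions avoids all these events. □
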